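# A golden-ratio bound for strict semimonotonicity of $P_0$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $P_0$-matrix fails to be strictly semimonotone exactly when one of its principal submatrices is a completely mixed game of value zero. We ask how many such submatrices there can be, and how quickly their presence can be detected. Both answers involve the golden ratio $\varphi$. A $P_0$-matrix of order $m$ has at most $\varphi^m-\varphi^{-m}$ of them, and this bound is attained for every odd $m$. For skew-symmetric matrices, the maximum number of each odd order is the number of facets of a cyclic polytope. Strict semimonotonicity of an integer $P_0$-matrix can be decided in time $\varphi^m$ times a polynomial. A smaller base, even for positive semidefinite matrices, would beat base 2 for satisfiability of CNF formulas with $n$ variables and length $n^{6/5}$. We also give a single matrix that proves co-**NP**-hardness for both P- and strictly semimonotone matrices, as asked for by Tseng.

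**Key words.** $P_0$-, strictly semimonotone, completely-Q, skew-symmetric matrices – completely mixed games – upper bound theorem – exponential-time algorithms

## 1. Introduction

The class $E$ of strictly semimonotone matrices is basic to the linear complementarity problem (LCP). It consists of the matrices for which the LCP of every principal submatrix is solvable for every right-hand side [3]. It contains the P-matrices but not their closure, the class of $P_0$-matrices. The latter includes the sufficient and the positive semidefinite matrices [4].

Recognizing P-matrices is co-**NP**-complete by a theorem of Coxson [5]. Tseng [16] proved the same for $E$ and several other classes, and Ma, Végh and Vladu [10] extended hardness to every class between P and $P_0$. Tseng's reductions for P and for $E$ use two slightly different matrices, and he left open whether one matrix could serve for both [16, §2]. This suggests looking at the place where the boundaries of the two classes meet, which is the set of $P_0$-matrices outside $E$. In how many ways can a $P_0$-matrix fail to be in $E$, and what does it cost to detect a failure?

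The standard tests for a matrix of order $m$ run through all $2^m$ index sets, with one Schur complement each for P [14] and one linear program each for $E$ (see [4, §3.9], [15]). We know of no earlier test for $E$ with a smaller base, even for nonsymmetric positive semidefinite matrices. The symmetric positive semidefinite case is classical. If $M=C^TC$, the minimal failures are the vertices of the polytope $\{u\ge0: Cu=0,\ \sum_i u_i=1\}$. One linear program detects them, and McMullen's upper bound theorem [11] limits their number. For a general $P_0$-matrix the failures need not form a convex set, and detecting one is **NP**-hard.

We show that an upper bound theorem holds nonetheless, with the same growth rate $\varphi=(1+\sqrt5)/2$ as for polytopes (Thm. 1). For skew-symmetric matrices we find the exact maximum for each size of index set (Thm. 2). This contains the bound of Kendall and Babington Smith [7] on cyclic triples in a tournament, and McMullen's bound on the vertices of a simple $d$-polytope with $m$ facets when $m-d$ is odd. We then obtain a deterministic test with base $\varphi$ for strict semimonotonicity of $P_0$-matrices (Thm. 3). This base is optimal among methods that only test principal submatrices for failure (Cor. 1), and improving it by any method would speed up satisfiability (Thm. 5 and Cor. 3). Tseng's question is answered in Thm. 4.

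In what follows, $[m]:=\{1,\dots,m\}$, $e$ is the vector of ones, and $x\circ y$ is the componentwise product. A matrix $M$, symmetric or not, is positive semidefinite if $x^TMx\ge0$ for all $x$. We say that $S\subseteq[m]$ *fails for* $M$ if some nonzero $u\ge0$ with support in $S$ satisfies $[Mu]_i\le0$ for all $i\in S$. This can be checked by linear programming. By definition, $M\notin E$ if and only if some nonzero $u\ge 0$ satisfies $u\circ Mu\le0$, that is, if and only if some set fails for $M$.

## 2. $P_0$-matrices

Call a nonempty $J\subseteq[m]$ *mixed* for $M$ if the null spaces of $M_{JJ}$ and $M_{JJ}^T$ are each spanned by a positive vector. In Kaplansky's terms [6], $M_{JJ}$ is a completely mixed game of value zero. We write $u^J,v^J\in\Re^m$ for these two vectors, padded with zeros and scaled to have sum 1.

**Lemma 1.** *Let $M$ be a $P_0$-matrix.*

*(a) $M\notin E$ if and only if $M$ has a mixed set.*

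*(b) If $J$ is mixed and $j\notin J$, then $[Mu^J]_j\,[M^Tv^J]_j\le0$.*

*Proof.* (a) A mixed set fails for $M$. Conversely, suppose $M\notin E$, and let $J$ be minimal among the sets that fail for $M$ or for $M^T$. Transposition preserves the class $P_0$ and the mixed sets, so we may assume that $J$ fails for $M$, with vector $u$. By minimality, $u_J>0$.

Since $P_0$-matrices are semimonotone [4, §3.9], no $x\ge0$ has $M_{JJ}x<0$. Ville's theorem of the alternative then gives a nonzero $v\ge0$ with support in $J$ and $M_{JJ}^Tv_J\ge0$. Hence $0\le v^TMu\le0$, and $u_J>0$ forces $M_{JJ}^Tv_J=0$. The support of $v$ thus fails for $M^T$, so $v_J>0$, which in turn forces $M_{JJ}u_J=0$. If the null space of $M_{JJ}$ had dimension at least 2, it would contain a nonzero nonnegative vector with smaller support, contrary to minimality. So $J$ is mixed.

(b) Since $M_{JJ}$ has nullity 1, its adjugate is $\gamma\,u^J_J(v^J_J)^T$ with $\gamma\ne0$. The diagonal of the adjugate is nonnegative because $M$ is a $P_0$-matrix, so $\gamma>0$. The principal minor indexed by $J\cup\{j\}$ is nonnegative and equals
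$$M_{jj}\det M_{JJ}-M_{jJ}\,\mathrm{adj}(M_{JJ})\,M_{Jj}=-\gamma\,[Mu^J]_j\,[M^Tv^J]_j.\qquad\square$$

For polytopes, one divides the edges at each vertex into those that raise and those that lower a linear function; see [11] and Seidel's short argument [12]. The next lemma supplies such a division for a $P_0$-matrix. The linear function now only breaks ties.

**Lemma 2.** *Let $M$ be a $P_0$-matrix. For each mixed $J$ there is a partition $[m]\setminus J=U_J\cup D_J$ such that the intervals*
$$\mathcal U_J:=\{S: J\subseteq S\subseteq J\cup U_J\}$$
*are pairwise disjoint, and so are the intervals $\mathcal D_J:=\{S:J\subseteq S\subseteq J\cup D_J\}$. Moreover, $j\in U_J$ if $[Mu^J]_j<0$, and $j\in D_J$ if $[Mu^J]_j>0$.*

*Proof.* For mixed $J$, write $u:=u^J$, $v:=v^J$, $w:=Mu$, $a:=M^Tv$. Call $j\notin J$ *tied* if $w_j=a_j=0$. For tied $j$, the column $M_{Jj}$ is orthogonal to $v_J$ and so lies in the range of $M_{JJ}$. Hence there is a unique vector $d=d^{J,j}$ with support in $J\cup\{j\}$ satisfying
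$$d_j=1,\qquad [Md]_J=0,\qquad e^Td=0 .$$
Fix $c\in\Re^m$ orthogonal to none of these finitely many vectors. Let $U_J$ consist of the $j\notin J$ with $w_j<a_j$, together with the tied $j$ having $c^Td^{J,j}>0$. Let $D_J$ consist of the other $j\notin J$. By Lem. 1(b),
$$w_j\le0\le a_j\quad(j\in U_J),\qquad a_j\le0\le w_j\quad(j\in D_J).\tag{1}$$
This proves the last assertion.

Suppose $S\in\mathcal U_J\cap\mathcal U_{J'}$ with $J\ne J'$, and use primes for the vectors belonging to $J'$. By (1),
$$0\ge (v')^Tw=(v')^TMu=(a')^Tu\ge0 .$$
Thus $w_{J'}=0$ and $a'_J=0$. Exchanging $J$ and $J'$ gives $w'_J=0$ and $a_{J'}=0$. So every $j\in J'\setminus J$ is tied for $J$, and $c^Td^{J,j}>0$ because $j\in U_J$.

The vector
$$u'-u-\sum_{j\in J'\setminus J}u'_j\,d^{J,j}$$
has support in $J$, has sum zero, and is annihilated by the rows of $M$ indexed by $J$. It is therefore zero. Hence $c^Tu'\ge c^Tu$, strictly unless $J'\subseteq J$. Likewise $c^Tu\ge c^Tu'$, strictly unless $J\subseteq J'$. This contradicts $J\ne J'$. The same argument with the inequalities reversed applies to the intervals $\mathcal D_J$. $\square$

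**Theorem 1.** *A $P_0$-matrix of order $m$ has at most $\varphi^m-\varphi^{-m}$ mixed sets.*

*Proof.* Give $S\subseteq[m]$ the weight $\varphi^{|S|-m}$. Since $1+\varphi^{-1}=\varphi$, the nonempty sets have total weight $\varphi^m-\varphi^{-m}$. With $\delta_J:=|U_J|-|D_J|$, the interval $\mathcal U_J$ has weight $\varphi^{\delta_J}$ and $\mathcal D_J$ has weight $\varphi^{-\delta_J}$. By Lem. 2,
$$\sum_{J\text{ mixed}}\left(\varphi^{\delta_J}+\varphi^{-\delta_J}\right)\le2(\varphi^m-\varphi^{-m}).$$
Each term on the left is at least 2. $\square$

Weighting disjoint intervals in this way is a familiar device in extremal set theory; see Tuza [17].

## 3. Skew-symmetric matrices

The extremal matrices generalize the game of rock, paper and scissors. For odd $m$, let $\Pi$ be the cyclic shift, $[\Pi w]_i=w_{i+1}$ with indices modulo $m$, and let
$$K_m:=\sum_{i=1}^{m-1}(-\Pi)^i .$$
This integer matrix is skew-symmetric, and $(I+\Pi)(I+K_m)=2I$. The substitution $w=(I+K_m)u$ therefore gives
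$$u_i=\frac{w_i+w_{i+1}}2,\qquad [K_mu]_i=\frac{w_i-w_{i+1}}2.\tag{2}$$
In particular,
$$u\circ K_mu=0\iff |w_1|=\dots=|w_m|.\tag{3}$$
For even $m$, let $K_m$ be $K_{m+1}$ without its last row and column. Finally, let
$$f(m,2i):=\frac m{m-i}\binom{m-i}{i},\qquad f(m,2i+1):=2\binom{m-1-i}{i}.$$
For $2\le d<m$, $f(m,d)$ is the number of facets of the cyclic $d$-polytope with $m$ vertices.

**Theorem 2.** *Let $M$ be a skew-symmetric matrix of order $m$. Every mixed set has odd size. If $0\le d<m$ and $m-d$ is odd, there are at most $f(m,d)$ mixed sets of size $m-d$. The matrix $K_m$ attains all these bounds.*

*Proof.* A skew-symmetric matrix has even rank, so mixed sets have odd size. For the same reason, they remain mixed under small skew-symmetric perturbations of $M$. We may thus assume that all principal submatrices of even order are nonsingular.

We claim that the intervals $\mathcal U_J$ now cover all nonempty sets $S$. The game $M_{SS}$ has value zero, so $S$ fails for $M$, with some vector $u$ of support $J$. From $u^TMu=0$ we get $M_{JJ}u_J=0$. By our assumption, $|J|$ is odd and $M_{JJ}$ has nullity 1, so $J$ is mixed. For $j\in S\setminus J$ we have $[Mu]_j\neq0$, since the principal submatrix on $J\cup\{j\}$ is nonsingular. Thus $[Mu]_j<0$, and $S\in\mathcal U_J$.

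Let $x>0$ and $z:=x-1/x$. Giving $S$ the weight $z^{|S|}x^{|S|-m}$ and summing over this partition yields $\sum_Jz^{|J|}x^{\delta_J}=x^m-x^{-m}$. Subtract the same identity at $1/x$. Since each $|J|$ is odd, we obtain
$$\sum_Jz^{|J|}\left(x^{\delta_J}+x^{-\delta_J}\right)=2(x^m-x^{-m}).\tag{4}$$

Recall the Lucas and Fibonacci polynomials, given by $L_0=2$ and, for $n\ge1$,
$$L_n(z)=x^n+(-1/x)^n=\sum_i\frac n{n-i}\binom{n-i}iz^{n-2i},$$
$$F_n(z)=\frac{x^n-(-1/x)^n}{x+1/x}=\sum_i\binom{n-1-i}{i}z^{n-1-2i}.$$
Since $\delta_J\equiv m-1 \pmod 2$, (4) becomes
$$\sum_Jz^{|J|}\,\tfrac12L_{|\delta_J|}(z)=L_m(z)\quad(m\text{ odd}),\qquad \sum_Jz^{|J|}F_{|\delta_J|}(z)=2F_m(z)\quad(m\text{ even}).$$
In both cases the factor multiplying $z^{|J|}$ has nonnegative coefficients and constant term 1. Comparing coefficients of $z^{m-d}$ proves the bound.

Now let $m$ be odd. Take $w\in\{\pm1\}^m$ with $i$ entries $-1$, no two cyclically adjacent. There are $f(m,2i)$ such vectors. By (2), they give distinct vectors $u\in\{0,1\}^m$, each with a support $J$ of size $m-2i$ on which $K_mu$ vanishes. The null vectors of $[K_m]_{JJ}$ correspond under (2) to the solutions of
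$$w'_{j+1}=w'_j\quad(j\in J),\qquad w'_{j+1}=-w'_j\quad(j\notin J).$$
These are the multiples of $w$, so $J$ is mixed.

For even $m$, apply this construction to $K_{m+1}$. The index $m+1$ lies outside $J$ exactly when one of $w_{m+1},w_1$ is $-1$. In either case, $i$ further entries $-1$ can be placed in $\binom{m-1-i}i$ ways. This gives $f(m,2i+1)$ mixed sets of size $m-2i-1$. $\square$

The total number of mixed sets of $K_m$ is thus
$$N_m:=\begin{cases}L_m(1)=\varphi^m-\varphi^{-m},&m\text{ odd},\\ 2F_m(1)=\frac2{\sqrt5}(\varphi^m-\varphi^{-m}),&m\text{ even}.\end{cases}$$
So Thm. 1 is sharp for odd $m$, and sharp within a factor $\sqrt5/2$ for even $m$.

For the $\pm1$ matrix of a tournament, the mixed sets of size 3 are the cyclic triples, and Thm. 2 gives the bound of [7]. Next, write a simple $d$-polytope with $m$ facets as $\{u\ge0:Cu=0,\ e^Tu=1\}$, where $C$ has $m-d-1$ rows. If $m-d$ is odd, take a nonsingular skew-symmetric $\Omega$ of order $m-d-1$. The supports of the vertices are mixed for $C^T\Omega C$, and we recover McMullen's bound.

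## 4. Strictly semimonotone matrices

We consider the following restriction of Tseng's problem NOT-EMAT. The $P_0$ property is assumed and is not checked.

P0-NOT-EMAT
Instance: An $m\times m$ integer $P_0$-matrix $M$.
Question: Is $M\notin E$?

**Theorem 3.** *In time $\varphi^mm^{O(1)}$ one can construct a family $\mathcal S_m$ of subsets of $[m]$ such that, for every $P_0$-matrix $M$ of order $m$, the following are equivalent:*

*(a) $M\notin E$.*

*(b) Some member of $\mathcal S_m$ fails for $M$ or for $M^T$.*

*Hence* P0-NOT-EMAT *is solvable deterministically in time $\varphi^m$ times a polynomial in the size of $M$.*

*Proof.* For disjoint sets $A,B$, say that $S$ *separates* $(A,B)$ if $A\subseteq S$ and $B\cap S=\emptyset$. Call $|A|+2|B|$ the *cost* of the pair. Suppose each index is put in $S$ independently with probability $\varphi^{-1}$. Since $1-\varphi^{-1}=\varphi^{-2}$, a pair of cost $t$ is separated with probability $\varphi^{-t}$.

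Split $[m]$ into six parts of size at most $s:=\lceil m/6\rceil$. For each part and each $t\le m$, list the pairs of cost $t$ within that part; there are at most $3^s$. Repeatedly select a subset of the part that separates the largest number of pairs not yet separated. By averaging, each selection removes at least a fraction $\varphi^{-t}$ of them, so at most $3s\varphi^t$ subsets are selected. No subset is selected twice, so the work is at most $2^s\cdot2^s\cdot3^s\,m^{O(1)}$. This is within the stated time because $12<\varphi^6$.

For all $t_1+\dots+t_6\le m$, put in $\mathcal S_m$ every union of six subsets of which the $i$th was selected for part $i$ and cost $t_i$. Then $|\mathcal S_m|\le\varphi^mm^{O(1)}$, and every pair of cost at most $m$ is separated by a member of $\mathcal S_m$.

(a) $\Rightarrow$ (b). By Lem. 1, there is a mixed set $J$, and
$$B:=\{j:[Mu^J]_j>0\},\qquad B':=\{j:[M^Tv^J]_j>0\}$$
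are disjoint subsets of $[m]\setminus J$. So one of $(J,B)$ and $(J,B')$ has cost at most $m$. A set separating $(J,B)$ fails for $M$, with vector $u^J$. A set separating $(J,B')$ fails for $M^T$, with vector $v^J$.

(b) $\Rightarrow$ (a). One of $M,M^T$ is not in $E$. They have the same mixed sets, so Lem. 1(a) applies. $\square$

Thm. 3 also holds for copositive-plus $M$. If a set fails for such an $M$ or its transpose, with vector $u$, then $u^TMu=0$. Hence $M^Tu=-Mu$ and $u\circ Mu=0$, and $u$ can replace both $u^J$ and $v^J$ in the proof.

The number of tests in Thm. 3 is optimal up to a polynomial factor, and some hypothesis on $M$ is needed to achieve it.

**Corollary 1.** *Consider a deterministic, possibly adaptive, method that decides whether $M\in E$ and learns about $M$ only by testing whether chosen sets fail for $M$ or for $M^T$. If it is correct for all positive semidefinite matrices of order $m$, it tests at least $N_m/2$ sets on input $I$. If it is correct for all matrices of order $m$, it tests all $2^m-1$ nonempty sets on input $I$.*

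*Proof.* No set fails for $I$. For each mixed set $J$ of $K_m$, let $u$ be its 0–1 vector from the proof of Thm. 2, and let
$$M^J:=K_m+|J|\,I-uu^T .$$
This matrix is positive semidefinite and is not in $E$. Its quadratic form vanishes only on multiples of $u$, and $M^Ju=K_mu=-(M^J)^Tu$. By (2), $K_mu$ has no zero entry outside $J$. So, with the intervals of Lem. 2 for $K_m$, a set can fail for $M^J$ only if it is in $\mathcal U_J$, and for $(M^J)^T$ only if it is in $\mathcal D_J$. Each tested set therefore distinguishes $I$ from at most two of the $N_m$ matrices $M^J$.

For the second assertion, take any nonempty $J$. Let $M_{JJ}=|J|I-ee^T$, and let all other entries of $M$ be 1. This matrix is symmetric, and $J$ is the only set that fails for it. $\square$

## 5. Positive semidefinite matrices

We now turn to unrestricted algorithms. Both reductions below use the following observation.

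**Lemma 3.** *Let $M=K+C^TC$ with $K$ skew-symmetric. Then $u\circ Mu\le0$ if and only if $Cu=0$ and $u\circ Ku=0$.*

*Proof.* The entries of $u\circ Mu$ sum to $\|Cu\|^2$. If all are nonpositive, then $Cu=0$ and all are zero. When $Cu=0$, we have $Mu=Ku$. $\square$

Recall that $M$ is a P-matrix if and only if $u\circ Mu\le0$ implies $u=0$. As in [16], KNAPSACK is the **NP**-complete problem of deciding, for an integer vector $a$ and an integer $b$, whether $a^Tx=b$ for some $x\in\{0,1\}^n$.

**Theorem 4.** *For an instance $a,b$ of* KNAPSACK, *let*
$$M:=\begin{bmatrix}0&I&0\\-I&0&0\\0&0&0\end{bmatrix}+C^TC,\qquad C:=\begin{bmatrix}I&I&-e\\a^T&0&-b\end{bmatrix}.$$
*Then the following are equivalent:*

*(a) The instance has a solution.*

*(b) $M\notin E$.*

*(c) $M$ is not a P-matrix.*

*Proof.* By Lem. 3, $u=(x,y,z)$ satisfies $u\circ Mu\le0$ exactly when $x\circ y=0$, $x+y=ze$ and $a^Tx=bz$. If $z=0$, then $u=0$. The nonzero solutions are thus the nonzero multiples of the nonnegative vectors $(x,e-x,1)$ with $x\in\{0,1\}^n$ and $a^Tx=b$. $\square$

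**Corollary 2.** *Deciding whether an integer positive semidefinite matrix is in $E$ is co-**NP**-complete. Every class that contains the P-matrices and consists of semimonotone matrices is co-**NP**-hard to recognize.*

*Proof.* The first assertion follows from Thm. 4 and the membership in co-**NP** shown in [16, Cor. 1].

For the second, let $M$ be as in Thm. 4, with order $m$ and largest absolute entry $\mu$. Put $\nu:=m2^{m-1}(m\mu)^m$ and $N:=2\nu M-I$. If $M$ is a P-matrix, then $\nu M-I$ is a $P_0$-matrix by [16, Thm. 2], so $N=2(\nu M-I)+I$ is a P-matrix. Otherwise some nonzero $u\ge0$ has $u\circ Nu=-u\circ u$, so $N$ is not semimonotone. $\square$

Thm. 4 spends two indices on each binary choice. Since $K_m$ offers about $\varphi^m$ choices, one may hope to spend only $1/\log_2\varphi\approx1.44$. We achieve this for the following problem.

SHORT-SAT
Instance: A CNF formula $\Phi$ with $n$ variables and at most $n^{6/5}$ occurrences of literals.
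Question: Is $\Phi$ satisfiable?

Two devices in the proof are borrowed. The column-by-column encoding follows coding for memories with defective cells [9] and parallel constrained coding [13]. The Chinese remainder theorem is used to perform many multiplications at once, followed by a guess of the resulting integer, as in Chen [2, §1.2].

**Theorem 5.** *From an instance $\Phi$ of* SHORT-SAT *and a string $\rho$ of $O(\log^6n)$ bits, one can compute in polynomial time an integer positive semidefinite matrix $M$ of order at most $(1+o(1))\,n/\log_2\varphi$ with the following properties:*

*(a) If $\Phi$ is unsatisfiable, then $M$ is a P-matrix for every $\rho$.*

*(b) If $\Phi$ is satisfiable, then $M\notin E$ for some $\rho$.*

*Proof.* We may assume that $n$ is large and that no clause mentions a variable twice. Let $\kappa:=\lceil n^{0.22}\rceil$. Split long clauses using linking variables, and replace frequent variables by copies joined in a cycle of implications. At the cost of $O(n^{6/5}/\kappa)=o(n)$ new variables, each clause then has at most $\kappa$ literals and each variable occurs in at most $\kappa$ clauses. There are fewer than $n^2$ clauses. Greedily assign to each variable a *type* in $[\kappa^2]$ so that the variables of each clause have distinct types.

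*Encoding the variables.* Let $s:=2\lceil\log_2^2n\rceil$. Since $\sum_\omega\binom{s-\omega}\omega=F_{s+1}(1)\ge\varphi^{s-1}$, we can choose $\omega$ with $R:=\binom{s-\omega}\omega\ge\varphi^{s-1}/s$. Put
$$g:=\lfloor\log_2(R/n^2)\rfloor=(1-o(1))\,s\log_2\varphi .$$
Arrange the variables of each type in $g\times s$ arrays, padding with unused variables. This gives at most $(n+o(n))/(gs)+\kappa^2$ arrays.

For each array $X$, introduce an $s\times s$ array $Y$ of new Boolean variables. Let $\rho$ specify affine maps $H_1,\dots,H_s:GF(2)^s\to GF(2)^g$, common to all arrays. For each $j$, substitute $H_j(\text{column }j\text{ of }Y)$ for column $j$ of $X$. Call the resulting formula $\Psi$. If $\Psi$ is satisfiable, so is $\Phi$.

Call an assignment to the new variables *sparse* if no row has two adjacent ones. Suppose $\Phi$ has a satisfying assignment, and take the maps $H_j$ independently and uniformly at random. Fill each $Y$ from left to right, using columns with exactly $\omega$ ones and with support disjoint from that of the preceding column. At column $j$ there are at least $R$ candidates, determined by $H_1,\dots,H_{j-1}$. Their images under $H_j$ are uniform and pairwise independent. By Chebyshev's inequality, the probability that none has the required image is at most $2^g/R\le n^{-2}$. There are $O(n)$ columns in all. So, for some $\rho$, the formula $\Psi$ has a sparse satisfying assignment.

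*Representing assignments by vectors.* Let $u$ consist of a coordinate $z$ and, for each row $B$ of each array $Y$, a block $u_B\in\Re^{s+1}$. Let $m_0$ be its dimension, and write $w_B:=(I+K_{s+1})u_B$. Row $i$ of an array of type $\tau$ is given the *level* $(\tau-1)s+i$. We will impose equations
$$w_{B,s+1}=T_B(u),\tag{5}$$
where $T_B$ is a linear form, with nonnegative integer coefficients, in $z$ and the entries of the blocks $u_{B'}$ of lower level.

An assignment $y$ to the new variables determines, level by level, a vector $u(y)$ satisfying (5) and
$$z=1,\qquad w_{B,j}=(-1)^{y_{Bj}}\,w_{B,s+1}\quad(j\in[s]).$$
By (2), the entries of $u_B$ lie in $\{0,\pm T_B(u)\}$, so $u(y)$ is integral. If $y$ is sparse, induction on the level shows that $u(y)\ge0$.

Conversely, suppose $u$ satisfies (5) and $u_B\circ K_{s+1}u_B=0$ for all $B$. By (3) and induction on the level, $u=z\,u(y)$ for some $y$.

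*Checking the clauses.* An array meets at most $s^2\kappa$ clauses, and a clause meets at most $\kappa$ arrays. We can therefore color the clauses with $r:=s^2\kappa^2$ colors so that clauses meeting a common array have different colors. Let $p_1,\dots,p_r$ be the first $r$ primes exceeding $n^2$, and let $Q$ be their product. Then $\log Q=O(r\log n)$.

Fix a clause of color $i$, and order its literals by increasing type. After the substitution, its $l$th literal is false exactly when
$$\varepsilon\,(-1)^{y_{B_1j}+\dots+y_{B_tj}}=1 .$$
Here the sign $\varepsilon=\pm1$, the column $j$ and the rows $B_1,\dots,B_t$ depend on $l$. The rows belong to the literal's array and are listed by increasing level. Working with linear forms in $u$ modulo $p_i$, start from $G_0:=z$ and prescribe, for $l=1,2,\dots$,
$$T_{B_1}\equiv G_{l-1},\qquad T_{B_{k+1}}\equiv w_{B_k,j}\quad(1\le k<t),\qquad G_l:\equiv\tfrac12\left(G_{l-1}+\varepsilon\,w_{B_t,j}\right).$$
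If $t=0$, put $G_l:\equiv\frac12(1+\varepsilon)G_{l-1}$. These prescriptions respect the levels. By induction on $l$, the value of $G_l$ at $u(y)$ is 1 if the first $l$ literals are false, and 0 otherwise.

Prescribe one further form $T_*$, modulo $p_i$, as the sum of the final forms $G_l$ of the clauses of color $i$. By the choice of types and colors, each $T_B$ has received at most one prescription for each prime. The Chinese remainder theorem gives forms $T_B$ and $T_*$ in $u$, with coefficients in $\{0,\dots,Q-1\}$, that meet all prescriptions and are zero modulo $p_i$ where nothing was prescribed.

Modulo $p_i$, the integer $T_*(u(y))$ is the number of false clauses of color $i$, and this number is less than $p_i$. Hence
$$y\text{ satisfies }\Psi\iff Q\text{ divides }T_*(u(y)).\tag{6}$$
The entries of $u(y)$ at level $\lambda$ are at most $(m_0Q)^\lambda$ in absolute value. So we can compute an integer
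$$h=O(\kappa^2s\cdot r\log n)=O(\kappa^4s^3\log n)=o(n)$$
such that $0\le T_*(u(y))<2^h$ for every sparse $y$.

*The matrix.* Append vectors $\xi,\eta\in\Re^h$ to $u$. Let $K$ be block diagonal, with a zero block for $z$, a block $K_{s+1}$ for each $B$, and the block $\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$ for $(\xi,\eta)$. Let $C$ be the coefficient matrix of the homogeneous system consisting of (5) and
$$\xi+\eta=ze,\qquad T_*(u)=Q\sum_{k=1}^h2^{k-1}\xi_k .$$
Put $M:=K+C^TC$. This matrix is computable in polynomial time, and its order is at most
$$1+2h+s(s+1)\left(\frac{n+o(n)}{gs}+\kappa^2\right)=(1+o(1))\frac n{\log_2\varphi}.$$

Suppose $M$ is not a P-matrix. By Lem. 3, this system has a nonzero solution with $u=z\,u(y)$ for some $y$ and with $\xi\circ\eta=0$. Then $z\ne0$, so we may take $z=1$. Thus $\xi\in\{0,1\}^h$, and $y$ satisfies $\Psi$ by (6). This proves (a).

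For (b), choose $\rho$ so that $\Psi$ has a sparse satisfying assignment $y$. Let $\xi$ hold the binary digits of $T_*(u(y))/Q$. The vector $(u(y),\xi,e-\xi)$ is nonzero and nonnegative, and Lem. 3 shows that $M\notin E$. $\square$

**Corollary 3.** *Let $1<c<\varphi$. Suppose membership in $E$ can be decided for integer positive semidefinite matrices of order $m$ in time $c^m$ times a polynomial in the input size. Then* SHORT-SAT *is solvable in time $O((2-\epsilon)^n)$ for some $\epsilon>0$.*

*Proof.* Apply Thm. 5 with each of the $2^{o(n)}$ strings $\rho$. Since P-matrices are in $E$, this decides satisfiability in time $2^{(\log_\varphi c+o(1))n}$. $\square$

Subexponential algorithms have recently been announced for formulas of bounded clause width; see [1] for an account. For this reason we do not rely on the exponential time hypotheses, and we state Cor. 3 only as an implication. SHORT-SAT has unbounded width and superlinear length, and we know of no algorithm for it with base below 2.

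## 6. Further questions

We have not improved on base 2 for deciding strict semimonotonicity of an arbitrary matrix. By Cor. 1, any such improvement needs more than failure tests on principal submatrices. We also do not know whether $N_m$ is the maximum number of mixed sets of a $P_0$-matrix when $m$ is even, or whether the bounds $f(m,d)$ of Thm. 2 hold for all $P_0$-matrices and all $d$.
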